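# Distributed Ranking with Communications: The Exact Learning Rate for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

DLSRank-C refines an average of local least squares ranking estimators by Newton-Raphson communication rounds. Its existing analysis gives upper bounds only, which leaves open what a round actually gains. We determine its worst-case error in the RKHS norm, up to constant factors, as a function of the sample size, the number of machines, the number of rounds and the confidence level. This gives a necessary and sufficient condition on the number of machines for the minimax rate, polynomially weaker than the known sufficient one. Rounds raise the admissible exponent exactly when the source exponent exceeds 1/2, and then every round does so.

## Introduction

Divide-and-conquer kernel methods split $N$ observations among $m$ machines and average the local estimators. They keep the minimax rate when $m$ is small enough, both in regression (Zhang, Duchi, and Wainwright 2015; Mücke and Blanchard 2018; Lin and Cevher 2020) and in pairwise ranking (Guo, Hu, and Shi 2023). To allow more machines in bounds that hold in probability, Lin, Wang, and Zhou (2020) added Newton-Raphson rounds to kernel ridge regression. Meng, Mao, and Guo (2026) did the same for robust gradient descent.

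The ranking version, DLSRank-C, is due to Chen et al. (2021). For a source exponent $0<r\le1$, their Theorem 2 bounds the RKHS-norm error after $l$ rounds, with confidence $1-\delta$, by a multiple of

$$t^{l+1}\max\Big\{N^{-\frac r{2r+2}},\ \big(m^{1/2}N^{-\frac r{2r+2}}\big)^{l+1}\Big\},\qquad t=\log(2/\delta).\tag{1}$$

The first term dominates when $m\le N^{rl/((r+1)(l+1))}$. In all three works on communication, the theoretical benefit of a round is inferred by comparing upper bounds.

We show that the worst-case error of DLSRank-C with the best regularization parameter has exact order

$$N^{-\frac r{2r+1+s}}+\Big(\frac tN\Big)^{\frac r{2r+1}}+\Big(\frac mN\Big)^{\frac{r(l+1)}{l+1+s\beta}},\qquad \beta=\max\{r-\tfrac12,0\}.\tag{2}$$

Here $s\in(0,1]$ is the capacity exponent, and $s=1$ is the setting of (1). The constants do not depend on $N,m,l$ or $\delta$. The first two terms are unavoidable for any estimator. The main new result is the third term, with its matching lower bound for every $l$.

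The analysis rests on the bias of an averaged inverse Hessian. Averaging is known to cancel the first-order error of the inverse (Shamir, Srebro, and Zhang 2014; Wang et al. 2018). It leaves an inversion bias (Dereziński and Mahoney 2019) that depends on leverage scores (Niu et al. 2025). We bound the action of this bias on smooth targets and construct a distribution that attains the bound. Our estimate adapts the exchangeability method of Mourtada and Rosasco (2022); see also (Cohen et al. 2014) for logarithm-free bounds on expected inverses.

## Distributed Ranking with Communication

### Distributed Least Square Ranking (DLSRank)

Let $K$ be a Mercer kernel on a compact Euclidean set $\mathcal X$, with $K(x,x)\le1$ and RKHS $\mathcal H_K$. Let $\rho$ be a distribution on $\mathcal X\times[-1,1]$. The ranking risk

$$\mathcal E(f)=\mathbb E\big(y-y'-f(x)+f(x')\big)^2$$

is minimized by $f_\rho(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|$ for the RKHS norm and the operator norm, and $\lambda$ for $\lambda I$.

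Put $K_x=K(x,\cdot)$ and $\phi_x=K_x-\mathbb EK_{x'}$. The ranking operator of (Chen 2012) is $L=\mathbb E[\phi_x\otimes\phi_x]$. Note that $\|\phi_x\|\le2$ and $\operatorname{tr}L\le1$. For $r,s\in(0,1]$ and $Q\ge1$, let $\mathcal P$ be the class of pairs $(K,\rho)$ such that

$$f_\rho=L^rg_\rho\ \text{ with }\|g_\rho\|\le1,\qquad \operatorname{tr}\big(L(L+\mu)^{-1}\big)\le Q\mu^{-s}\ \text{ for all }\mu>0.\tag{3}$$

The second condition always holds for $s=1$. Other bounds on $K$, $y$ and $g_\rho$ reduce to these by rescaling.

As in the proof of (1), an i.i.d. sample $D$ of size $N=mn$ is split into subsets $D_1,\dots,D_m$ of equal size $n\ge2$. For a sample $S$, let $\bar K_S$ be the mean of $K_x$ over $S$, and set

$$L_S=\frac1{|S|}\sum_{(x,y)\in S}(K_x-\bar K_S)\otimes(K_x-\bar K_S),\qquad b_S=\frac1{|S|}\sum_{(x,y)\in S}y\,(K_x-\bar K_S).$$

Let $R_j=(L_{D_j}+\lambda)^{-1}$. Then $R_jb_{D_j}$ minimizes the empirical ranking risk on $D_j$ plus $2\lambda\|f\|^2$, so our $\lambda$ is half that of (Chen et al. 2021). DLSRank returns $\bar f^0=\frac1m\sum_jR_jb_{D_j}$.

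### Distributed Least Squares Ranking with Communication (DLSRank-C)

With $\bar R=\frac1m\sum_jR_j$, round $l$ computes

$$\bar f^l=\bar f^{l-1}-\bar R\big[(\hat L+\lambda)\bar f^{l-1}-\hat b\big].\tag{4}$$

Chen et al. (2021) write the global gradient in two forms, which differ by the pairs that straddle two machines. All results below hold for both.

- *All pairs:* $(\hat L,\hat b)=(L_D,b_D)$. Put $\gamma=1-1/N$.
- *Local pairs*, the form used in their implementation: $(\hat L,\hat b)=\frac1m\sum_j(L_{D_j},b_{D_j})$. Put $\gamma=1-1/n$.

In either case $\mathbb E\hat L=\gamma L$, and the decomposition of variance gives

$$\frac1m\sum_jL_{D_j}\preceq\hat L\preceq\frac1N\sum_{(x,y)\in D}\phi_x\otimes\phi_x.\tag{5}$$

## Approximation Analysis

The letters $C,c$ denote positive absolute constants that may change from line to line. With $t$ and $\beta$ as in (1) and (2), define

$$\theta=\frac1{n\lambda},\qquad p=\max\{\lambda,1/n\},\qquad \Lambda=\log(e/p),$$

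$$\mathcal N=1+\operatorname{tr}\big(L(L+\lambda)^{-1}\big),\qquad \eta=\sqrt{\frac{\mathcal N+t}{N\lambda}}.$$

Let $A=\gamma L+\lambda$, so that $\frac12(L+\lambda)\preceq A\preceq L+\lambda$. Set

$$U_j=A^{1/2}R_jA^{1/2},\qquad U=\frac1m\sum_jU_j,\qquad V=A^{-1/2}(\hat L+\lambda)A^{-1/2},$$

$$B=\mathbb EU-I,\qquad T=I-UV,\qquad P_l=\sum_{i=0}^lT^iU=(I-T^{l+1})V^{-1},\qquad P_{-1}=0.$$

The operator $B$ is the relative inversion bias.

### Upper Bound

We begin with an error decomposition.

**Lemma 1** *Let $\nu_0=\frac1m\sum_jA^{1/2}R_j(b_{D_j}-L_{D_j}f_\rho)$ and $\nu_1=A^{-1/2}(\hat b-\hat Lf_\rho)$. For all $\lambda>0$ and $l\ge0$,*

$$A^{1/2}(\bar f^l-f_\rho)=-\lambda P_lA^{-1/2}f_\rho+T^l\nu_0+P_{l-1}\nu_1,\tag{6}$$

$$\|T+B\|\le\|U-\mathbb EU\|+\|U\|\,\|V-I\|.\tag{7}$$

*If $\|V-I\|\le\frac12$ and $\|T\|,\|B\|\le\varrho$, then*

$$\|P_l-I+(-B)^{l+1}\|\le2(1+\varrho^{l+1})\|V-I\|+(l+1)\varrho^l\|T+B\|.\tag{8}$$

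**Proof:** The vectors $v_l=A^{1/2}(\bar f^l-f_\rho)$ satisfy

$$v_0=-\lambda UA^{-1/2}f_\rho+\nu_0,\qquad v_l=Tv_{l-1}-\lambda UA^{-1/2}f_\rho+U\nu_1,$$

which gives (6). Next, $T+B=(\mathbb EU-U)+U(I-V)$ gives (7). Finally, the operator in (8) equals

$$(I-T^{l+1})(V^{-1}-I)+(-B)^{l+1}-T^{l+1}.$$

Use $\|V^{-1}-I\|\le2\|V-I\|$ and telescope the difference of powers. □

The next lemma is the source of the exponent $s\beta$ in (2).

**Lemma 2** *Let $0<\lambda\le1$. Then $B\succeq0$ and $\|\mathbb EU\|\le C(1+\theta)$. If $n\lambda\ge12$, then*

$$\|BA^\alpha\|\le C\theta(\lambda\mathcal N)^\alpha\qquad\text{for }0\le\alpha\le\tfrac12.\tag{9}$$

**Proof:** *Reduction to independent summands.* Let $x_1,\dots,x_n$ be the inputs of $D_1$ and $k=\lfloor n/2\rfloor\ge n/3$. Put

$$z_i=\sqrt{\tfrac{n-1}{2n}}\,(K_{x_{2i-1}}-K_{x_{2i}}),\qquad H=\lambda+\frac1k\sum_{i=1}^kz_i\otimes z_i.$$

The $z_i$ are i.i.d. with $\|z_i\|^2\le2$, and $A_0:=\mathbb EH=(1-\frac1n)L+\lambda\preceq A$. The average of $H$ over all orderings of $D_1$ is $L_{D_1}+\lambda$. Since inversion is operator convex,

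$$A_0^{-1}\preceq\mathbb ER_1\preceq\mathbb EH^{-1}.\tag{10}$$

In particular $B\succeq0$.

*A stability inequality.* Suppose $n\lambda\ge12$, so that $k\lambda\ge4$. Let $\zeta_i$ be the value at $z_i$ of a fixed bounded map into $\mathcal H_K$. Put $\zeta=\frac1k\sum_i\zeta_i$ and $g=H^{-1}\zeta$. A prime indicates that $z_1$ is replaced by an independent copy $z_1'$. Then

$$g'-g=\tfrac1kH'^{-1}\big(\zeta_1'-\zeta_1+\langle z_1,g\rangle z_1-\langle z_1',g\rangle z_1'\big).$$

With $H_-=H-\frac1kz_1\otimes z_1$, define

$$a^2=\mathbb E\langle z_1',g\rangle^2=\mathbb E\langle z_1,g'\rangle^2,\qquad \hat a^2=\mathbb E\langle z_1,g\rangle^2,\qquad \omega^2=\mathbb E\|H_-^{-1/2}(\zeta_1'-\zeta_1)\|^2.$$

Since $H'^{-2}\preceq\lambda^{-1}H'^{-1}\preceq\lambda^{-1}H_-^{-1}$, Minkowski's inequality gives

$$a\le\hat a+\sqrt{2\,\mathbb E\|g'-g\|^2}\le\hat a+\frac{\sqrt2\,\omega}{k\sqrt\lambda}+\frac{2(a+\hat a)}{k\lambda}.$$

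Hence $a\le3\hat a+\sqrt{2/k}\,\omega$, and so $a^2\le18\hat a^2+4\omega^2/k$.

Let $X=\mathbb E\langle\zeta,H^{-1}\zeta\rangle$ and $Y=\mathbb E\langle\zeta,A_0^{-1}\zeta\rangle$. Exchangeability gives $X=\hat a^2+\lambda\mathbb E\|g\|^2$, while $\mathbb E\langle g,A_0g\rangle=a^2+\lambda\mathbb E\|g\|^2$. The Cauchy-Schwarz inequality for $X=\mathbb E\langle\zeta,g\rangle$ now yields

$$X^2\le Y\,(18X+4\omega^2/k).\tag{11}$$

*First application.* For constant $\zeta_i$ we have $\omega=0$, so $\mathbb EH^{-1}\preceq18A_0^{-1}$. As $H\preceq\frac32H_-$, also $\mathbb EH_-^{-1}\preceq27A_0^{-1}$.

So far $\lambda\le1$ has not been used. For arbitrary $\lambda$, apply this bound and (10) at $\mu=\max\{\lambda,12/n\}$. Since $R_1\preceq(\mu/\lambda)(L_{D_1}+\mu)^{-1}$, we get $\|\mathbb EU\|\le C(1+\theta)$.

*Second application.* Return to $n\lambda\ge12$. Fix $v$ and take $\zeta_i=(z_i\otimes z_i-\mathbb Ez_i\otimes z_i)v$, so that $\zeta=(H-A_0)v$. The $\zeta_i$ are centered and $H_-$ is independent of $(z_1,z_1')$. Thus $\omega^2\le54kY$, and (11) gives $X\le27Y$. Moreover,

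$$Y\le\frac1k\,\mathbb E\big[\langle z_1,A_0^{-1}z_1\rangle\langle z_1,v\rangle^2\big]\le\frac2k\min\big\{\lambda^{-1}\|A_0^{1/2}v\|^2,\ \mathcal N\|v\|^2\big\}.$$

Let $B_0=A_0^{1/2}(\mathbb ER_1)A_0^{1/2}-I\succeq0$. By (10),

$$X=\langle v,(A_0(\mathbb EH^{-1})A_0-A_0)v\rangle\ge\|B_0^{1/2}A_0^{1/2}v\|^2.$$

Therefore $\|B_0\|\le C\theta$ and $\|B_0^{1/2}A_0^{1/2}\|^2\le C\theta\lambda\mathcal N$. Together these give $\|B_0A_0^{1/2}\|\le C\theta(\lambda\mathcal N)^{1/2}$. Splitting the spectrum of $A_0$ at $\lambda\mathcal N$, we find

$$\|B_0A_0^\alpha\|\le\|B_0\|(\lambda\mathcal N)^\alpha+\|B_0A_0^{1/2}\|(\lambda\mathcal N)^{\alpha-1/2}\le C\theta(\lambda\mathcal N)^\alpha.$$

Finally, $J=A^{1/2}A_0^{-1/2}$ commutes with $A_0$, satisfies $I\preceq J^2\preceq(1+\frac2n)I$, and gives $B=JB_0J+J^2-I$. Since $1/n=\theta\lambda\le\theta(\lambda\mathcal N)^\alpha$, (9) follows. □

To control fluctuations, we use two known inequalities.

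**(F1)** (Hsu, Kakade, and Zhang 2011, Theorem 4.) Let $X_i$ be i.i.d. centered self-adjoint Hilbert-Schmidt operators with $\|X_i\|\le b$, $\|\mathbb EX_i^2\|\le\sigma^2$ and $\operatorname{tr}\mathbb EX_i^2\le\sigma^2\bar k$. For $\tau\ge2.6$, except with probability $2\bar ke^{-\tau/2}$,

$$\Big\|\frac1k\sum_{i\le k}X_i\Big\|\le\sqrt{2\sigma^2\tau/k}+b\tau/(3k).$$

The cited matrix statement passes to operators through finite-rank compressions.

**(F2)** (Hsu, Kakade, and Zhang 2012.) Let $w\in\mathbb R^N$ have independent centered coordinates, each in an interval of length 2. For a linear map $M:\mathbb R^N\to\mathcal H_K$ and $\Gamma=MM^*$, we have $\|Mw\|^2\le2\operatorname{tr}\Gamma+3u\|\Gamma\|$ except with probability $e^{-u}$.

Write $\Phi(x)=\sqrt x+x$.

**Lemma 3** *Let $0<\lambda\le1$, $\mu\ge p$ and $u\ge1$. Let $S$ be an i.i.d. sample of size $k$, and let $1-1/k\le\gamma'\le1$. Each of the following holds with confidence $1-e^{-u}$:*

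$$\|(L+\mu)^{-1/2}(L_S-\gamma'L)(L+\mu)^{-1/2}\|\le C\,\Phi\Big(\frac{\Lambda u}{k\mu}\Big),\tag{12}$$

$$\|U_j\|\le C(1+\theta\Lambda u).\tag{13}$$

**Proof:** With $\bar\phi$ the mean of $\phi_x$ over $S$,

$$L_S-\gamma'L=\frac1k\sum_{(x,y)\in S}(\phi_x\otimes\phi_x-L)-\bar\phi\otimes\bar\phi+(1-\gamma')L.\tag{14}$$

Conjugate by $(L+\mu)^{-1/2}$. For the first term, use (F1) with $b=\sigma^2=4/\mu$, $\bar k=1/p$ and $\tau=2u+2\log(4/p)$. McDiarmid's inequality gives $\|\bar\phi\|^2\le Cu/k$ except with probability $e^{-u}/2$. The other two terms then have norm at most $Cu/(k\mu)$, which proves (12).

For (13) we enlarge the regularization parameter, as in (Lin and Cevher 2020). Take $S=D_j$, $\gamma'=1$ and $\mu=\lambda+C'\Lambda u/n$, with $C'\ge1$ so large that the bound in (12) is at most $\frac12$. Then

$$A\preceq L+\mu\preceq2(L_{D_j}+\mu)\preceq2(\mu/\lambda)(L_{D_j}+\lambda).\qquad\square$$

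**Lemma 4** *If $1/n\le\lambda\le1$ and $\eta\le1$, then $\|U-\mathbb EU\|+\|V-I\|\le C\Lambda\eta$ with confidence $1-\delta/2$.*

**Proof:** Let $\Delta_j=A^{-1/2}(L_{D_j}-\gamma L)A^{-1/2}$, so that $U_j-I=-U_j\Delta_j$. Let $Z_j$ stand for either $\Delta_j$ or $U_j-I$. Lemma 3 and $\|U_j-I\|\le\min\{\|U_j\|\|\Delta_j\|,\|U_j\|+1\}$ give

$$\mathbb P\big(\|Z_j\|>C\,\Phi(\theta\Lambda u)\big)\le2e^{-u},\qquad u\ge1.\tag{15}$$

Next conjugate (14), with $S=D_j$, by $A^{-1/2}$. The centered summands $X_i$ satisfy $\|X_i\|_{\rm HS}\le5/\lambda$ and $\mathbb E\|X_i\|_{\rm HS}^2\le8\mathcal N/\lambda$. Independence gives

$$\mathbb E\Big\|\sum_iX_i\Big\|_{\rm HS}^4\le n\,\mathbb E\|X_1\|_{\rm HS}^4+3n^2\big(\mathbb E\|X_1\|_{\rm HS}^2\big)^2.$$

The other two terms have total Hilbert-Schmidt norm at most $\theta(n\|\bar\phi\|^2+1)$, whose fourth moment is at most $C\theta^4$. Hence $\mathbb E\|\Delta_j\|_{\rm HS}^4\le C(\theta\mathcal N)^2$. By (13) and Cauchy-Schwarz, $\mathbb E\|Z_j\|_{\rm HS}^2\le C\Lambda^2\theta\mathcal N$. So $F=\|\sum_j(Z_j-\mathbb EZ_j)\|$ has mean at most $C\Lambda\sqrt{m\theta\mathcal N}$.

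Following (Yurinskii 1976), consider the Doob martingale of $F$. Its increments satisfy $|M_j|\le\|Z_j\|+\mathbb E\|Z_j\|$. By (15), their conditional $L^i$ norms are at most $C\Phi(\theta\Lambda i)$. For $|\tau|\le c/(\theta\Lambda)$, symmetrization gives, conditionally on $Z_1,\dots,Z_{j-1}$,

$$\mathbb Ee^{\tau M_j}\le\mathbb E\cosh(2\tau M_j)\le1+\sum_{i\ge1}\Big[\frac{(C\tau^2\theta\Lambda)^i}{i!}+(C\tau\theta\Lambda)^{2i}\Big]\le e^{C\tau^2\theta\Lambda^2}.$$

Chernoff's bound and $\theta/m=1/(N\lambda)$ now give, with confidence $1-\delta/4$,

$$F/m\le C\Lambda\Big(\sqrt{\theta(\mathcal N+t)/m}+\theta t/m\Big)\le C\Lambda\eta.$$

This bounds $U-\mathbb EU$. It also bounds $V-I=\frac1m\sum_j\Delta_j$ for local pairs. For all pairs, apply (12) with $S=D$ and $\mu=\lambda$. □

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $(K,\rho)\in\mathcal P$, $8C_0/n\le\lambda\le1$ and $\Lambda\eta\le1/C_0$. With confidence $1-\delta$, simultaneously for all $l\ge0$,*

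$$\|\bar f^l-f_\rho\|\le C\left[\lambda^r+\sqrt{\frac{\mathcal N+t}{N\lambda}}+\lambda^r\mathcal N^{\beta}\Big(\frac{C_0m}{N\lambda}\Big)^{l+1}\right].\tag{16}$$

**Proof:** Take $C_0\ge2$ larger than the constant in (9), so that $\|B\|\le C_0\theta\le\frac18$. Enlarge it so that the bound $\epsilon=C\Lambda\eta$ of Lemma 4 is at most $\frac1{16}$. On the event of that lemma, (7) and (8) give

$$\|U\|,\|V\|,\|V^{-1}\|\le2,\qquad\|T\|\le\tfrac12,\qquad\|P_{l-1}\|\le4,\qquad\|P_l-I+(-B)^{l+1}\|\le6\epsilon.$$

We first bound the noise. Given the inputs, $\nu_0$ and $\nu_1$ are linear in $w=(y-f_\rho(x))_{(x,y)\in D}$. The corresponding operators in (F2) are

$$\Gamma_0=\frac1{Nm}\sum_jA^{1/2}R_jL_{D_j}R_jA^{1/2}\preceq\frac UN,\qquad \Gamma_1=\frac1NA^{-1/2}\hat LA^{-1/2}\preceq\frac VN.$$

The variables $\|A^{-1/2}\phi_x\|^2$ lie in $[0,4/\lambda]$ and have mean at most $2\mathcal N$. By (5) and Bernstein's inequality, with confidence $1-\delta/6$,

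$$N\operatorname{tr}\Gamma_1=\operatorname{tr}(A^{-1}\hat L)\le C\big(\mathcal N+t/(N\lambda)\big)\le C\mathcal N.$$

Operator convexity and (5) give $\frac1m\sum_jL_{D_j}R_j=I-\lambda\bar R\preceq\hat L(\hat L+\lambda)^{-1}$. Hence

$$N\operatorname{tr}\Gamma_0\le\operatorname{tr}(\gamma L\bar R)+\frac1m\sum_j\operatorname{tr}(L_{D_j}R_j)\le\|U\|\mathcal N+\|V^{-1}\|\operatorname{tr}(A^{-1}\hat L)\le C\mathcal N.$$

By (F2), $\|\nu_0\|+\|\nu_1\|\le C\sqrt\lambda\,\eta$ outside a further event of probability $\delta/3$. Now (6) yields

$$\|\bar f^l-f_\rho\|\le\lambda\|A^{-1}f_\rho\|+\sqrt\lambda\,\|B\|^l\|BA^{-1/2}f_\rho\|+6\epsilon\sqrt\lambda\,\|A^{-1/2}f_\rho\|+C\eta.$$

We have $\|A^{-r}f_\rho\|\le2$ and $r-\frac12-\beta\le0$. The first term is therefore at most $2\lambda^r$. By (9), the second is at most

$$2\lambda^{r-\beta}\|B\|^l\|BA^\beta\|\le2\lambda^r\mathcal N^\beta(C_0\theta)^{l+1}.$$

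The third is at most $C\epsilon\lambda^{r-\beta}$. This is at most $C\lambda^r$ if $r\le\frac12$, and at most $C\Lambda\sqrt\lambda\,\eta\le C\eta$ otherwise. □

**Remark 1** Take $s=1$ and the parameter $\lambda\asymp N^{-1/(2r+2)}$ of (Chen et al. 2021). Then (1) has order

$$t^{l+1}\Big[\lambda^r+\Big(\frac m{N\lambda^2}\Big)^{(l+1)/2}\Big].$$

For large $N$, $m\le cN\lambda$ and $t\le1/\lambda$, Theorem 1 replaces this by

$$\lambda^r+\lambda^{\min\{r,1/2\}}\Big(\frac{C_0m}{N\lambda}\Big)^{l+1},$$

with no confidence factor.

### Exact Learning Rate

All examples below use the linear kernel on a Euclidean unit ball. The main one lets $B$ couple a large eigenvalue of $L$ to a small one.

Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, and put

$$h=\frac1{\sqrt d}\sum_{k=1}^de_k,\qquad a_0=\frac{e_0-h/\sqrt d}{\sqrt2},\qquad a_k=\frac{e_0+e_k}{\sqrt2}\quad(1\le k\le d).$$

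Let $p_0=dp$ and $p_1=\dots=p_d=p$. The input equals $a_k$ or $-a_k$, each with probability $p_k/2$, and is $0$ otherwise. Then

$$Le_0=dp\,e_0,\qquad Lh=p\,h,\qquad L=\tfrac p2I\ \text{ on }\{e_0,h\}^\perp.\tag{17}$$

Take $f_\rho=(dp)^re_0$ and noiseless outputs $y=\langle f_\rho,x\rangle$.

**Lemma 5** *Let $c_1=10^{-3}$. There is an absolute constant $d_0$ such that, if $d\ge d_0$ and $dp^s\le\frac1{16}$, this example belongs to $\mathcal P$ and*

$$|\langle h,B^{l+1}e_0\rangle|\ge(c_1\theta)^{l+1}\qquad\text{for all }l\ge0.$$

**Proof:** We have $f_\rho=L^re_0$ and $\operatorname{tr}(L(L+\mu)^{-1})\le2d\min\{1,p/\mu\}\le\mu^{-s}$, so (3) holds.

Let $\hat p_k$ be the fraction of inputs in $D_1$ equal to $\pm a_k$. We first study the uncentered Hessian $H=\lambda+\sum_{k\ge0}\hat p_k\,a_k\otimes a_k$, whose mean is $A_1=L+\lambda$. Put

$$G=\mathbb E\big[(H-A_1)H^{-1}(H-A_1)\big]=A_1(\mathbb EH^{-1})A_1-A_1\succeq0.$$

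The vector $v=h-e_0/\sqrt d$ is orthogonal to $a_1,\dots,a_d$, and $\langle a_0,v\rangle=-\sqrt{2/d}$.

*$G$ is small on $v$.* We have $\langle a_0,H^{-1}a_0\rangle\le1/(\hat p_0+\lambda)$, and Chernoff's bound gives $\mathbb P(\hat p_0\le p_0/2)\le e^{-np_0/8}$. Thus

$$\langle v,Gv\rangle\le\frac2d\,\mathbb E\frac{(\hat p_0-p_0)^2}{\hat p_0+\lambda}\le\frac2d\Big(\frac2n+\frac{p_0^2}\lambda e^{-np_0/8}\Big)\le\frac{C(1+\theta)}{dn}\le\frac{Cp\theta}d.$$

The last step uses $(1+\theta)/n=\theta(\lambda+1/n)\le2p\theta$.

*$G$ is large on $h$.* For $w\in\mathbb R^d$, the vector

$$g=\sqrt2\sum_{k\ge1}w_ke_k-\frac{\sum_{k\ge1}w_k}{\sqrt{2d}}\,v$$

satisfies $\langle a_0,g\rangle=0$, $\langle a_k,g\rangle=w_k$ for $k\ge1$, and $\|g\|^2\le6\|w\|^2$. With $\xi=(H-A_1)h$,

$$\langle\xi,H^{-1}\xi\rangle\ge2\langle\xi,g\rangle-\langle g,Hg\rangle\ge\sum_{k\ge1}\Big[\frac{2(\hat p_k-p)w_k}{\sqrt{2d}}-(\hat p_k+6\lambda)w_k^2\Big].$$

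Maximize over $w$ and take expectations. With $Z=\hat p_1-p$, this gives

$$\langle h,Gh\rangle\ge\frac12\,\mathbb E\frac{Z^2}{\hat p_1+6\lambda}\ge\frac{p\theta}{48}.$$

To check the last inequality, suppose first that $p=1/n$. Then the event $\hat p_1=0$ has probability at least $\frac14$ and suffices. If $p=\lambda$, then $\mathbb EZ^3\le\mathbb EZ^2/n\le p\,\mathbb EZ^2$, and Cauchy-Schwarz gives

$$\mathbb E\frac{Z^2}{Z+7p}\ge\frac{(\mathbb EZ^2)^2}{\mathbb E[Z^2(Z+7p)]}\ge\frac{\mathbb EZ^2}{8p}\ge\frac1{16n}=\frac{p\theta}{16}.$$

*The off-diagonal entry.* For $d\ge d_0$, the two estimates imply

$$\frac{\langle h,Ge_0\rangle}{\sqrt d}=\langle h,G(h-v)\rangle\ge\langle h,Gh\rangle-\sqrt{\langle h,Gh\rangle\langle v,Gv\rangle}\ge\frac{p\theta}{96}.$$

By (17), $\lambda\le p$ and $\gamma\ge\frac12$,

$$\langle h,A^{1/2}(\mathbb EH^{-1})A^{1/2}e_0\rangle=\frac{\sqrt{(\gamma p+\lambda)(\gamma dp+\lambda)}}{(p+\lambda)(dp+\lambda)}\,\langle h,Ge_0\rangle\ge\frac\theta{768}.\tag{18}$$

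*Centering.* Let $\bar x$ be the mean input of $D_1$ and $\hat q=\sum_{k\ge0}\hat p_k$. Then $R_1=(H-\bar x\otimes\bar x)^{-1}$, and Cauchy-Schwarz gives $\bar x\otimes\bar x\preceq\hat qH$. When $\hat q\le\frac12$, the Sherman-Morrison formula yields

$$0\preceq R_1-H^{-1}\preceq2H^{-1}(\bar x\otimes\bar x)H^{-1}.$$

Averaging over the signs of the inputs fixes $H$ and $\hat q$, and turns $\bar x\otimes\bar x$ into $(H-\lambda)/n$. Since $\mathbb E\hat q\le\frac18$, Hoeffding's inequality gives $\mathbb P(\hat q>\frac12)\le e^{-n/4}$. Using $H^{-1}\preceq R_1\preceq\lambda^{-1}$ and Lemma 2, we obtain

$$\|A^{1/2}\,\mathbb E(R_1-H^{-1})\,A^{1/2}\|\le\frac2n\|\mathbb EU\|+2\theta ne^{-n/4}\le Cp\theta\le\frac{C\theta}d.$$

With (18), this gives $\langle h,Be_0\rangle\ge c_1\theta$ once $d_0$ is large.

*Powers.* The operator $B$ commutes with permutations of $e_1,\dots,e_d$, so it preserves their fixed space $\operatorname{span}\{e_0,h\}$. Let $\sigma_1\ge\sigma_2\ge0$ be its eigenvalues on this plane. Then $\sigma_1\ge\langle h,Be_0\rangle$, and

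$$\langle h,B^{l+1}e_0\rangle=\langle h,Be_0\rangle\sum_{i=0}^l\sigma_1^i\sigma_2^{l-i}\ge\langle h,Be_0\rangle^{l+1}.\qquad\square$$

We can now prove (2). Define

$$\lambda_1=N^{-\frac1{2r+1+s}},\qquad\lambda_2=(t/N)^{\frac1{2r+1}},\qquad\lambda_3=n^{-\frac{l+1}{l+1+s\beta}},\qquad\lambda_*=\max\{\lambda_1,\lambda_2,\lambda_3\}.$$

**Theorem 2** *Let $m\ge1$, $n\ge2$, $l\ge0$ and $2e^{-N}\le\delta<1$.*

*(a) There is a $\lambda>0$, depending only on $\lambda_*$, $r$ and $Q$, such that for every $(K,\rho)\in\mathcal P$,*

$$\mathbb P\big(\|\bar f^l-f_\rho\|\le C_{r,Q}\,\lambda_*^r\big)\ge1-\delta.$$

*(b) If $\delta\le\frac18$, then for every $\lambda>0$ there is a pair $(K,\rho)\in\mathcal P$ with*

$$\mathbb P\big(\|\bar f^l-f_\rho\|\ge c\,\lambda_*^r\big)>\delta.$$

*Here $c$ is absolute and $C_{r,Q}$ depends only on $r$ and $Q$.*

**Proof of (a):** Let $C_1=\max\{8C_0,\,3QC_0^2/r^2\}$. If $C_1\lambda_*\le1$, take $\lambda=C_1\lambda_*$. Then

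$$n\lambda\ge8C_0,\qquad \mathcal N\le2Q\lambda_*^{-s},\qquad \eta^2\le3Q\lambda_*^{2r}/C_1.$$

Since $x^r\log(e/x)\le1/r$ on $(0,1]$, we get $\Lambda\eta\le1/C_0$, so Theorem 1 applies. Its last term is controlled by $\lambda_*\ge\lambda_3$, which gives

$$\mathcal N^\beta(C_0\theta)^{l+1}\le\sqrt{2Q}\,\lambda_*^{-s\beta}(n\lambda_*)^{-(l+1)}\le\sqrt{2Q}.$$

If $C_1\lambda_*>1$, take $\lambda=2$. Then $I-\bar R(\hat L+\lambda)=\frac1m\sum_jR_j(L_{D_j}-\hat L)$ has norm at most $\frac12$, and so do $\bar f^0$ and $\bar R\hat b$. By (4), $\|\bar f^l\|\le1$ for all $l$. The error is thus at most $2\le2(C_1\lambda_*)^r$. □

**Proof of (b):** *Step 1: the terms $\lambda_1^r$ and $\lambda_2^r$.* This step is standard and applies to any estimator; compare (Blanchard and Mücke 2018).

Let $0<\sigma\le1$ and $1\le d\le\sigma^{-s}$. Let $x$ take each of the values $\pm e_1,\dots,\pm e_d$ with probability $\sigma/2$, and be $0$ otherwise. For $\omega\in\{\pm1\}^d$, let $y\in\{\pm1\}$ have conditional mean $\langle f_\omega,x\rangle$, where $f_\omega=\sigma^r\omega/(16\sqrt d)$. Here $L=\sigma I$ and (3) holds. If two sign vectors differ in one coordinate, the Kullback-Leibler divergence between their sample laws satisfies

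$$\mathrm{KL}\le N\sigma^{2r+1}/(64d).$$

Any test between two such laws has average error at least $\frac12(1-\sqrt{\mathrm{KL}/2})$, and also at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov 2009, Theorem 2.2).

Take $\sigma=\lambda_1$ and $d=\lfloor\sigma^{-s}\rfloor$, so that $\mathrm{KL}\le\frac1{32}$. Averaging over $\omega$ shows that, for some $\omega$, the expected number of coordinates estimated with the wrong sign is at least $7d/16$. At least $d/4$ are then wrong with probability at least $\frac14$. On this event the error is at least $\lambda_1^r/32$.

Taking $\sigma=\lambda_2$ and $d=1$ gives error at least $\lambda_2^r/16$ with probability at least $\frac14e^{-t/64}>\delta$.

If $m<45$, then $\lambda_1\ge\lambda_3/45$. We may therefore assume from now on that $m\ge45$ and $\lambda_*=\lambda_3$.

*Step 2: large $\lambda$.* For noiseless data in dimension one, $T=1-\bar R(\hat L+\lambda)$ and (6) reads

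$$\bar f^l-f_\rho=-\frac{\lambda(1-T^{l+1})}{\hat L+\lambda}f_\rho=-\lambda\bar R\sum_{i=0}^lT^if_\rho.\tag{19}$$

For $0<\sigma\le\frac12\min\{\lambda,1\}$, let $x=\pm\sqrt\sigma$ with equal probability and $f_\rho=\sigma^r$. All sample variances lie in $[0,\lambda/2]$, so $|T|\le\frac12$. By (19), the error is surely at least $\sigma^r/3$.

*Step 3: the bound $cn^{-r}$ for every $\lambda$.* If $\theta\le384$, use Step 2 with $\sigma=1/(768n)$.

Otherwise let $x=\pm1$ with probability $1/(2n)$ each, and $x=0$ with the remaining probability. Take $f_\rho=n^{-r}$ and no noise. A machine has no nonzero input with probability at least $\frac14$, and exactly one with probability at least $\frac14$. By Hoeffding's inequality, each kind makes up at least an eighth of the machines with probability at least $1-2e^{-m/32}\ge\frac12$.

On this event $\bar R\ge1/(8\lambda)$, and $\hat L\ge1/(16n)$ by (5). Hence $T\le-2$, which implies $|\sum_{i\le l}T^i|\ge1$. By (19), the error is at least $n^{-r}/8$.

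*Step 4: the remaining case.* Let $C_2$ be a large absolute constant, fixed below. Step 3 settles the case $n\lambda_*\le C_2$, and Step 2 settles $\lambda\ge c_1\lambda_*$. So assume $n\lambda_*>C_2$ and $\lambda<c_1\lambda_*$. Then $p\le\lambda_*$. The identity

$$(n\lambda_*)^{l+1}=\lambda_*^{-s\beta}\tag{20}$$

shows that $\beta=r-\frac12>0$ and $\lambda_*^{-1}\ge\lambda_*^{-s}\ge C_2^{2(l+1)}$. For large $C_2$, Lemma 5 therefore applies with $d=\lfloor\lambda_*^{-s}/16\rfloor$.

In that example $A\succeq(L+p)/6$, by (17). Let $\Delta_j$ be as in the proof of Lemma 4. Lemma 3 with $\mu=p$ gives

$$\mathbb E\|\Delta_j\|^2\le C\Lambda^2,\qquad \mathbb E\|U_j\|^2\le C\Lambda^2(1+\theta)^2.$$

In dimension $d+1$ we have $\|\cdot\|_{\rm HS}^2\le(d+1)\|\cdot\|^2$. By Chebyshev's inequality, with probability at least $\frac12$,

$$\|U-\mathbb EU\|\le(1+\theta)\epsilon,\qquad\|V-I\|\le\epsilon,\qquad\text{where }\epsilon=C\Lambda\sqrt{d/m}.\tag{21}$$

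For all pairs, the bound on $V$ comes instead from (12) with $S=D$, since $Np\ge m$.

We have $N\ge\lambda_*^{-(2r+1+s)}$ and $n\le\lambda_*^{-1-s\beta}$. Hence $d/m\le\lambda_*^{2r-s\beta}$ and $\Lambda\le\log(e\lambda_*^{-3/2})$. As $r-\frac32s\beta\ge\frac14$, (20) gives

$$(n\lambda_*)^{l+1}\epsilon\le C\Lambda\lambda_*^{1/4}\le C\lambda_*^{1/8}\le C\,C_2^{-(l+1)/4}.\tag{22}$$

In particular $\epsilon\le\frac12$ for large $C_2$.

On the event (21), Lemma 2 and (7) give $\|B\|,\|T\|\le C(1+\theta)$ and $\|T+B\|\le C(1+\theta)\epsilon$. Also $1+\theta=\theta(1+n\lambda)\le2\theta n\lambda_*$. By (8) and (22), we can fix $C_2$ so large that

$$\|P_l-I+(-B)^{l+1}\|\le(C\theta)^{l+1}(n\lambda_*)^{l+1}\epsilon\le\tfrac12(c_1\theta)^{l+1}.$$

Since $h\perp e_0$, Lemma 5 gives $|\langle h,P_le_0\rangle|\ge\frac12(c_1\theta)^{l+1}$. The data are noiseless, so (6) and (17) yield

$$|\langle h,\bar f^l-f_\rho\rangle|=\frac{\lambda(dp)^r\,|\langle h,P_le_0\rangle|}{\sqrt{(\gamma p+\lambda)(\gamma dp+\lambda)}}\ge\frac14\lambda p^{r-1}d^\beta(c_1\theta)^{l+1}.$$

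Finally, $\lambda\theta=1/n$, $c_1\theta\ge1/(n\lambda_*)$ and $p^{r-1}\ge\lambda_*^{r-1}$. By (20), the right side is at least

$$\frac{c_1}4\lambda_*^r(n\lambda_*)^{-(l+1)}d^\beta=\frac{c_1}4\lambda_*^r(d\lambda_*^s)^\beta\ge c\lambda_*^r.\qquad\square$$

**Corollary 1** *Let $\delta\le\frac18$ and $t\le N^{s/(2r+1+s)}$, and allow $m$ and $l$ to vary with $N$. Some choice of $\lambda$ gives the minimax rate $O(N^{-r/(2r+1+s)})$ with confidence $1-\delta$, uniformly over $\mathcal P$, if and only if*

$$m=O(N^{\alpha_l}),\qquad \alpha_l=\frac{2r+s-s\beta/(l+1)}{2r+1+s}.$$

**Proof:** Here $\lambda_2\le\lambda_1$. By Theorem 2, the rate is attained exactly when $\lambda_3=O(\lambda_1)$. This means $m/N=O\big(\lambda_1^{1+s\beta/(l+1)}\big)$. □

**Remark 2** For $s=1$, the exponent $\alpha_0$ already exceeds $r/(r+1)$, which is the limit of the exponents given by (1). For $r=s=1$ the admissible exponents of $m$ are as follows.

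| Rounds $l$ | 0 | 1 | 2 | $l\to\infty$ |
|---|---|---|---|---|
| Chen et al. (2021), sufficient | 0 | 1/4 | 1/3 | 1/2 |
| Corollary 1, necessary and sufficient | 5/8 | 11/16 | 17/24 | 3/4 |

For $r>\frac12$, $\alpha_l$ increases strictly to $\alpha_\infty=(2r+s)/(2r+1+s)$. Because the constants are uniform in $l$, order $\log N$ rounds are then necessary and sufficient at $m\asymp N^{\alpha_\infty}$.

**Remark 3** The closest result for regression is Theorem 4 of (Lin, Wang, and Zhou 2020). In our indexing it treats the $L^2$ error for $r\le\frac12$, and allows order $N^{\alpha_\infty(l+1)/(l+2)}/\log^3N$ machines. In that range of $r$, our proof of (16) also bounds $\lambda^{-1/2}\|A^{1/2}(\bar f^l-f_\rho)\|$. Since $\mathcal E(f)-\mathcal E(f_\rho)=2\|L^{1/2}(f-f_\rho)\|^2$, the excess ranking risk at fixed confidence is $O(N^{-(2r+1)/(2r+1+s)})$ for $m=O(N^{\alpha_\infty})$ and every $l$. The polynomial gain from each round occurs for $r>\frac12$, which that theorem does not cover.

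**Remark 4** The kernel in Theorem 2(b) varies with $N$ through its dimension, which is at most $N+1$. One fixed kernel gives the same bound up to a factor of order $(\log N)^{-2r}$.

To see this, take as feature set the union over $i\ge1$ of the balls of radius $1/i$ in $\mathbb R^{2^i}\subset\ell^2$. This set is compact, hence a continuous image of the Cantor set, on which it defines a Mercer kernel. For $0<a\le1$, the map $(x,y,\lambda)\mapsto(ax,a^{2r+1}y,a^2\lambda)$ preserves (3) and multiplies both $f_\rho$ and $\bar f^l$ by $a^{2r}$. Choosing $a=1/\lceil\log_2(N+1)\rceil$ places every example in this feature set.

## Conclusion

This paper determined the worst-case RKHS-norm error of DLSRank-C with equal local sample sizes, for every number of machines and rounds. The result gives the exact range of machines in which the minimax rate is attainable, and shows that each round enlarges this range polynomially precisely when $r>1/2$. The lower bound for the third term of (2) concerns the iteration (4) with a deterministic regularization parameter; it does not restrict other communication protocols.
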